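# A least squares proof of consistency for a dimensionality estimator in sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Nkiet (2008) proved that the rank of the sliced inverse regression operator is consistently estimated by minimizing a penalized sum of sample eigenvalues, when the penalty is of order $n^{-\beta}$ with $0<\beta<1/2$. We give a short, self-contained proof under the same sampling assumptions: independent and identically distributed data, fixed slices and a finite second moment. The proof compares least squares fits to the true and to the sample slice means, and then computes a variance. It uses no limiting distribution, no convergence of the sample operator and no eigenvalue perturbation theorem. It covers $0<\beta<1$ without change.

**Keywords** Consistency · Dimensionality · Least squares · Sliced inverse regression

## 1 Introduction

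Consider a real response $Y$ and a regressor $X$ with values in a Euclidean space $E$ of dimension $p\ge2$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Sliced inverse regression (SIR) was designed by Li (1991) for the model

$$Y=f\left(\langle b_1,X\rangle,\dots,\langle b_K,X\rangle,\varepsilon\right),\tag{1}$$

in which $K<p$, the function $f$ and the vectors $b_j$ are unknown, and the noise $\varepsilon$ is independent of $X$. The method cuts the range of $Y$ into slices and forms the covariance operator $\Gamma$ of the slice means of $X$. The rank $d$ of $\Gamma$, called the dimensionality, is the number of directions that SIR can recover. Li (1991), Schott (1994), Velilla (1998) and Bura and Cook (2001) determined it by successive tests, while Zhu et al. (2006) used a criterion of Bayes information type. Nkiet (2008) minimized a penalized sum of the smallest eigenvalues of the sample operator $\widehat\Gamma_n$. His main theorem states that the minimizer converges in probability to $d$. To prove it, he derived the limiting distribution of $\sqrt n(\widehat\Gamma_n-\Gamma)$ and passed to the eigenvalues by the results of Eaton and Tyler (1991).

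Similar rules have been studied for other matrices. Cragg and Donald (1997) penalized a minimum chi-squared statistic, and Li et al. (2011) penalized partial sums of the eigenvalues of a $\sqrt n$-consistent matrix. Fan and Zhong (2018) used the fact that the superfluous eigenvalues of their matrix are of order $1/n$. Nguyen (2023) treated general penalized losses through the limiting distribution of their minima. The work closest in spirit to ours is Bunea et al. (2011, Theorem 2). In multivariate regression with a penalty linear in the rank, they bound the probability of a wrong selection at finite sample size by means of Weyl's inequality for singular values.

Our aim is to prove Nkiet's theorem without studying the error of $\widehat\Gamma_n$, or of any other matrix. The true slice means lie in an affine subspace of dimension $d$ and in none of smaller dimension, and the criterion measures how well the sample slice means can be fitted by affine subspaces. It is therefore enough to know that each sample slice mean is close to the true one. The ingredients are classical. The fitting formula goes back to Pearson (1901), the least squares view of SIR is developed in Cook and Ni (2005), and comparing a penalized fit with the fit of the true model is a standard device, used for instance in Bunea et al. (2011, Theorem 7). Our contribution is the short proof obtained by combining them. Section 2 fixes the notation and explains which steps are removed, Sect. 3 states the results, and Sect. 4 contains the proofs.

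## 2 Background and motivation

Throughout, $\mathbb E\|X\|^2<+\infty$, and $I_1,\dots,I_H$ is a fixed measurable partition of the range of $Y$ with $p_h:=P(Y\in I_h)>0$ for every $h$. Writing $u^{\otimes2}$ for the operator $x\mapsto\langle u,x\rangle u$, we set

$$\mu_h=\mathbb E(X\mid Y\in I_h),\qquad \mu=\mathbb E(X)=\sum_{h=1}^Hp_h\mu_h,\qquad \Gamma=\sum_{h=1}^Hp_h(\mu_h-\mu)^{\otimes2}.$$

We suppose that $d:=\operatorname{rank}\Gamma$ belongs to $J:=\{0,\dots,p-1\}$. Nkiet (2008) assumes model (1), an identity covariance operator and the linearity condition 3.1 of Li (1991). These hypotheses give $d\le K<p$, and we make no other use of them.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Among the first $n$ observations, let $\widehat p_h$ be the proportion for which $Y_i\in I_h$, and let $\widehat\mu_h$ be the mean of the corresponding $X_i$ (with $\widehat\mu_h=0$ if there is none). The sample mean and the sample operator are

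$$\overline X_n=\sum_{h=1}^H\widehat p_h\widehat\mu_h,\qquad \widehat\Gamma_n=\sum_{h=1}^H\widehat p_h(\widehat\mu_h-\overline X_n)^{\otimes2}.$$

For $\ell\in J$, denote by $\xi_\ell$ and $\widehat\xi_\ell$ the sums of the $p-\ell$ smallest eigenvalues of $\Gamma$ and of $\widehat\Gamma_n$, respectively. Since $\Gamma$ is nonnegative and has rank $d$,

$$\xi_\ell>0\ \text{ for }\ell<d,\qquad \xi_\ell=0\ \text{ for }\ell\ge d.\tag{2}$$

The original proof can already be shortened by a familiar argument. One expands $\widehat\Gamma_n-\Gamma$ only far enough to see that it is $O_P(n^{-1/2})$, and then applies Weyl's inequality to get $\widehat\xi_\ell-\xi_\ell=O_P(n^{-1/2})$. Alternatively, in the manner of Bunea et al. (2011), one applies Weyl's inequality to the matrix with columns $\widehat p_h^{1/2}(\widehat\mu_h-\overline X_n)$. Either route needs a perturbation theorem, together with control of a matrix that involves estimated weights, estimated slice means and an estimated center.

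Fitting affine subspaces removes both requirements. The center $\overline X_n$ drops out, because the subspace is free to translate. The weights enter only through the crude bound $\widehat p_h\ge p_h/2$. What remains is the squared error of the slice means, which is controlled by the variance of an average.

## 3 Consistency of the estimator

Let $k_n:J\to\mathbb R_+$ be nonrandom penalties such that

$$\lim_{n\to+\infty}n^\beta k_n(\ell)=k(\ell)\quad(\ell\in J),\qquad k\text{ strictly increasing},\tag{3}$$

for some $\beta>0$. The estimator of Nkiet (2008) is

$$\widehat d^{(n)}=\text{the smallest minimizer over }J\text{ of }\ \ell\mapsto\widehat\xi_\ell+k_n(\ell).\tag{4}$$

The only fact about eigenvalues that we need is Pearson's formula, whose trace form is the minimum principle of Fan (1949). We include its proof for completeness.

**Lemma 1** *Let $x_1,\dots,x_H\in E$ carry nonnegative weights $w_1,\dots,w_H$ with sum $1$. Put $\bar x=\sum_hw_hx_h$, and let $c_1\ge\dots\ge c_p$ be the eigenvalues of $C=\sum_hw_h(x_h-\bar x)^{\otimes2}$. Then, for $\ell\in J$,*

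$$\sum_{i>\ell}c_i=\min_F\sum_{h=1}^Hw_h\operatorname{dist}(x_h,F)^2,$$

*where $F$ ranges over the affine subspaces of $E$ of dimension $\ell$.*

Thus $\xi_\ell$ is the residual of the best $\ell$-dimensional fit to the points $\mu_h$ with weights $p_h$, and $\widehat\xi_\ell$ is the same quantity for the points $\widehat\mu_h$ with weights $\widehat p_h$. This leads to the main result.

**Theorem 1** *In the setting of Sect. 2 (i.i.d. data, finite second moment, fixed slices of positive probability, $d<p$), suppose that (3) holds with $0<\beta<1$. Then*

$$P\big(\widehat d^{(n)}\ne d\big)=O(n^{\beta-1}).$$

*In particular, $\widehat d^{(n)}$ converges in probability to $d$.*

The last assertion, for $0<\beta<1/2$, is Theorem 1 of Nkiet (2008). The estimator is unchanged, so we refer to that paper for simulations. The inequalities in the proof also give strong consistency.

**Corollary 1** *Under the assumptions of Theorem 1, almost surely $\widehat d^{(n)}=d$ for all sufficiently large $n$.*

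## 4 Proofs

### 4.1 Proof of Lemma 1

Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $C$ associated with $c_1,\dots,c_p$. Given $F$, take $a\in F$ and let $Q$ be the orthogonal projector onto $(F-a)^\perp$. Since $\sum_hw_h(x_h-\bar x)=0$,

$$\sum_hw_h\operatorname{dist}(x_h,F)^2=\sum_hw_h\|Q(x_h-a)\|^2=\|Q(\bar x-a)\|^2+\operatorname{tr}(QC).$$

Now $\operatorname{tr}(QC)=\sum_ic_i\|Qu_i\|^2$, where the coefficients $\|Qu_i\|^2$ lie in $[0,1]$ and add up to $\operatorname{tr}Q=p-\ell$. Such a combination is at least the sum of the $p-\ell$ smallest $c_i$. Equality holds for $F=\bar x+\operatorname{span}(u_1,\dots,u_\ell)$. ∎

### 4.2 Proof of Theorem 1

Put

$$A_n=\{\widehat p_h\ge p_h/2\text{ for all }h\},\qquad R_n=\sum_{h=1}^H\widehat p_h\|\widehat\mu_h-\mu_h\|^2.$$

We first try the best population subspace on the sample. Since $\xi_d=0$, Lemma 1 provides an affine subspace $F$ of dimension $d$ containing every $\mu_h$, and so

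$$\widehat\xi_d\le\sum_h\widehat p_h\operatorname{dist}(\widehat\mu_h,F)^2\le R_n.\tag{5}$$

Next we try the best sample subspace on the population. Let $\widehat F$, of dimension $\ell$, attain $\widehat\xi_\ell$. On $A_n$, the triangle inequality gives

$$\xi_\ell\le\sum_hp_h\operatorname{dist}(\mu_h,\widehat F)^2\le2\sum_h\widehat p_h\Big(\operatorname{dist}(\widehat\mu_h,\widehat F)+\|\widehat\mu_h-\mu_h\|\Big)^2\le4\widehat\xi_\ell+4R_n.\tag{6}$$

For $\ell=\widehat d^{(n)}$, definition (4) gives $\widehat\xi_\ell+k_n(\ell)\le\widehat\xi_d+k_n(d)$. With (5) and (6), this yields $\xi_\ell/4+k_n(\ell)-k_n(d)\le2R_n$ on $A_n$. Hence

$$A_n\cap\{\widehat d^{(n)}\ne d\}\subset\{2R_n\ge\delta_n\},\qquad \delta_n:=\min_{\ell\in J,\ \ell\ne d}\Big\{\frac{\xi_\ell}4+k_n(\ell)-k_n(d)\Big\}.\tag{7}$$

By (2) and (3), the expression being minimized, multiplied by $n^\beta$, tends to $+\infty$ if $\ell<d$ and to $k(\ell)-k(d)>0$ if $\ell>d$. As $J$ is finite, there is $c>0$ such that $\delta_n\ge cn^{-\beta}$ for all large $n$.

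It remains to bound $R_n$. The vector

$$\Delta_h:=\widehat p_h(\widehat\mu_h-\mu_h)=\frac1n\sum_{i=1}^n\mathbf 1_{\{Y_i\in I_h\}}(X_i-\mu_h)$$

is an average of centered i.i.d. vectors. Therefore $\mathbb E\|\Delta_h\|^2=p_h\sigma_h^2/n$, where $\sigma_h^2=\mathbb E(\|X-\mu_h\|^2\mid Y\in I_h)<+\infty$. On $A_n$,

$$R_n=\sum_h\frac{\|\Delta_h\|^2}{\widehat p_h}\le2\sum_h\frac{\|\Delta_h\|^2}{p_h},\tag{8}$$

and the right-hand side has expectation $2n^{-1}\sum_h\sigma_h^2$. Moreover, $P(\widehat p_h<p_h/2)\le4/(np_h)$ by Chebyshev's inequality. From (7) and Markov's inequality we conclude that, for all large $n$,

$$P\big(\widehat d^{(n)}\ne d\big)\le P(A_n^c)+P\big(A_n\cap\{2R_n\ge\delta_n\}\big)\le\frac4n\sum_{h=1}^H\Big(\frac1{p_h}+\frac{\sigma_h^2}{\delta_n}\Big)=O(n^{\beta-1}).\qquad∎$$

### 4.3 Proof of Corollary 1

We use Kolmogorov's strong law in the following form: if $V_1,V_2,\dots$ are i.i.d. centered real variables with finite variance, then $n^{-\gamma}\sum_{i\le n}V_i\to0$ almost surely for every $\gamma>1/2$. With $\gamma=1$, it shows that almost surely $A_n$ occurs for all large $n$. With $\gamma=1-\beta/2$, applied to each coordinate, it gives $n^\beta\|\Delta_h\|^2\to0$ almost surely. By (8), $n^\beta R_n\to0$ almost surely. So eventually $2R_n<cn^{-\beta}\le\delta_n$, and (7) forces $\widehat d^{(n)}=d$. ∎
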